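# Nonlinear Weight Vector Tuning and the Price of Linearity under Log-Concave Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weight vector tuning splits a linear discriminant into an informative term and a pure noise term, and uses a function of the second to cancel noise in the first. For Gaussian classes the best such function is linear. This paper asks how much is lost by keeping it linear when the noise is only log-concave, with arbitrary dependence among the $p$ features. We show that the noise left by Linear Discriminant Analysis (LDA) is at most $p+7$ times that left by the best nonlinear canceller, and that the factor $p$ occurs. Equivalently, for jointly log-concave variables, linear prediction from $k$ observations has at most $k+8$ times the minimum mean square error. We also show that no classifier has error below $(1-\sqrt p\,\Delta)/2$, where $\Delta$ is the Mahalanobis distance between the classes. The constant $\sqrt p$ is optimal in every dimension. Both results follow from a reverse Cramér–Rao inequality for log-concave densities.

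## I. Introduction

Niyazi et al. [1] write a linear discriminant as $I_1+N_1+N_2$. Here $I_1$ carries the class label, $N_1$ is noise along the difference of the class means, and $N_2$ is noise that can be observed separately. They replace $N_2$ by the function $g(N_2)$ that minimizes the total noise. For Gaussian classes $g$ is linear, so tuning reduces to one scalar, and LDA is left unchanged because its noise is already minimal.

The construction makes sense for any noise distribution, which raises the question of what the linear choice of $g$ gives up. Without assumptions the loss is unbounded, since $N_1$ may be a nonlinear function of $N_2$. We answer the question for log-concave noise. This class includes Gaussian, Laplace, logistic and exponential features, their linear transformations, and uniform distributions on convex sets.

The best nonlinear discriminant is Pitman's estimator of a shift [2]. With three or more independent and identically distributed features, it coincides with the sample mean only in the Gaussian case [3]. Jumps in the density can reduce its variance from order $p^{-1}$ to order $p^{-2}$ [4]. These results do not cover dependent features, and the Cramér–Rao bound does not help because the Fisher information may be infinite. Foucart and Paouris [5] prove that linear estimators are near-optimal under log-concave errors, but for a different criterion, with a worst case inside the expectation. For noise uniform on a convex body, the inradius bound of [6] limits the surface area and hence bounds the loss by a factor $O(p^2)$. We know of no earlier bound of smaller order that allows arbitrary dependence and an arbitrary mean difference.

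The first half of this paper determines the worst loss up to an additive constant. The second half presents the inequality behind this result and applies it to the probability of misclassification. The inequality bounds from above a matrix whose analogue for convex bodies was bounded from below by Lutwak, Yang and Zhang [7].

The proof uses the Stein kernel of the moment map, due to Cordero-Erausquin and Klartag [8] and Fathi [9]. To the best of our recollection, the fourth-order operator and sum-of-squares argument of Appendix A appear, for even densities, in a preprint on the logarithmic Brunn–Minkowski conjecture [10]. We cite it from memory and claim no novelty for that appendix, which is proved in full without evenness. The new steps are to apply this argument to the score function, to pass to the epigraph of the potential, and to choose the test functions.

The contributions are:

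- A bound of $p+7$ on the ratio of linear to nonlinear residual noise, with examples attaining $p$
- A reverse Cramér–Rao inequality for log-concave densities
- A lower bound on the error of every classifier, with the optimal constant in each dimension

Throughout, a density is log-concave if it equals $e^{-V}$ with $V$ convex and possibly infinite. Linear images and convolutions preserve log-concavity, by Prékopa's theorem. The symbol $\preceq$ denotes the positive semidefinite order, $D^2$ the Hessian, and $\|\cdot\|$ the $L^2$ norm of a random variable. We write $\mathbf 1$ for the all-ones vector and $P_\mu=I-\mu\mu^T/\mu^T\mu$.

## II. Nonlinear Tuning Procedure

A test point from class $\mathcal C_i$, $i=0,1$, is $x=\mu_i+z$. The noise $z\in\mathbb R^p$ has a log-concave density with mean zero and covariance $\Sigma$. The classes are equally likely and their distributions are known. Put

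$$\mu=\mu_1-\mu_0\ne0,\qquad \tilde x=x-\frac{\mu_0+\mu_1}2,\qquad \Delta^2=\mu^T\Sigma^{-1}\mu .$$

### A. Minimum Noise

Normalize the discriminant of [1] so that $I_1=\pm\frac12$, and let $g$ use all of the observable noise:

$$\frac{\mu^T\tilde x}{\mu^T\mu}+g(P_\mu\tilde x)=\pm\frac12+N_1+g(P_\mu z),\qquad N_1=\frac{\mu^Tz}{\mu^T\mu}. \tag{1}$$

Let $\nu_{\rm lin}$ and $\nu_{\rm opt}$ be the minima of $\mathbb E[(N_1+g(P_\mu z))^2]$ over affine and over measurable $g$, respectively. Then

$$\nu_{\rm lin}=\min_{w^T\mu=1}w^T\Sigma w=\Delta^{-2},\qquad \nu_{\rm opt}=\mathbb E\operatorname{Var}(N_1\mid P_\mu z),$$

and LDA attains the first minimum.

**Theorem 1** *For every log-concave noise density on $\mathbb R^p$ and every $\mu\neq0$,*

$$\nu_{\rm lin}\le(p+7)\,\nu_{\rm opt}.$$

*For every $p$ there are such a density and a vector $\mu$ with $\nu_{\rm lin}=p\,\nu_{\rm opt}$.*

**Proof:** See Appendix C for the bound and Section II-B for the example.

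The same result can be stated for prediction.

**Corollary 1** *Let $t\in\mathbb R^j$ and $y\in\mathbb R^k$ be jointly log-concave, and let $\hat t(y)$ be the best affine predictor of $t$. Then*

$$\operatorname{Cov}\big(t-\hat t(y)\big)\preceq(k+8)\,\mathbb E\operatorname{Cov}(t\mid y).$$

*The factor cannot be reduced below $k+1$.*

**Proof:** Fix $c\in\mathbb R^j$ and discard affinely redundant coordinates of $y$. If $c^Tt$ is affine in $y$, both quadratic forms vanish at $c$. Otherwise $(c^Tt,y)$ has a log-concave density in dimension at most $k+1$. Center it and apply Theorem 1 with $\mu$ the first coordinate vector. The example in Theorem 1 with $p=k+1$ gives the last claim. ∎

Three remarks follow. First, the loss depends only on the number of noise references given to $g$. The procedure of [1] uses the single reference $N_2=w^TP_\mu z$. Its worst loss therefore lies between $2$ and $9$, whatever the number $p\ge2$ of features. Second, the minimum-noise property of LDA survives up to a factor that grows linearly in $p$, with slope exactly one. Third, we conjecture that $p+7$ can be replaced by $p$, but we have not proved this.

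### B. An Example with Exponential Features

Let the coordinates of $z+\mathbf 1$ be independent standard exponential variables, and let $\mu=\rho\mathbf 1$ with $\rho>0$. Then $\Sigma=I$ and $\Delta=\rho\sqrt p$. Given $P_\mu z$, the density of $N_1$ is proportional to $e^{-p\rho N_1}$ on a half-line. Hence

$$\nu_{\rm opt}=\frac1{p^2\rho^2}=\frac{\nu_{\rm lin}}p .$$

LDA averages the features, while the optimal discriminant (1) uses their minimum. Theorem 1 says that no log-concave dependence can improve on this example by more than an additive constant.

The minimum of the two class densities integrates to $e^{-p\rho}$, so the Bayes error here is

$$\tfrac12e^{-\sqrt p\,\Delta}. \tag{2}$$

## III. Analysis under Log-Concave Noise

### A. A Reverse Cramér–Rao Inequality

The Cramér–Rao inequality states that $\mathbb E[\nabla V\nabla V^T]\succeq\Sigma^{-1}$, and the gap can be arbitrarily large. Dividing by an explicit weight reverses the inequality.

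Let $V:\mathbb R^p\to\mathbb R$ be convex, and let $z$ have density $e^{-V}$ and mean zero. Define, almost everywhere,

$$h(z)=1+\mathbb EV-V(z)+z^T\nabla V(z),\qquad n(z)=\begin{pmatrix}\nabla V(z)\\-1\end{pmatrix}.$$

Convexity gives $\mathbb EV\ge V(0)\ge V(z)-z^T\nabla V(z)$. Integration by parts along rays gives $\mathbb E[z^T\nabla V]=p$. Thus

$$h\ge1,\qquad \mathbb Eh=p+1. \tag{3}$$

Let $s$ equal $V(z)$ plus an independent standard exponential variable, and let $\Gamma$ be the covariance matrix of $(z,s)$.

**Theorem 2** *With this notation,*

$$\mathbb E\left[\frac{nn^T}h\right]\preceq\Gamma^{-1}. \tag{4}$$

**Proof:** See Appendix B.

We use the theorem in its dual form.

**Corollary 2** *Let $\chi=\chi(z)$ satisfy $\mathbb E[\chi^2h]<\infty$, and put $a=\mathbb E[\chi\nabla V]$ and $b=\mathbb E\chi$. Then*

$$\operatorname{Var}\big(a^Tz-bV(z)\big)+b^2\le\mathbb E[\chi^2h]. \tag{5}$$

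**Proof:** Let $c=\mathbb E[\chi n]$, which is finite by (4) and the Cauchy–Schwarz inequality. The same two facts give $(c^Tv)^2\le\mathbb E[\chi^2h]\,v^T\Gamma^{-1}v$ for every $v$. Take $v=\Gamma c$ and note that $c^T\Gamma c$ is the left side of (5). ∎

For smooth $\chi$ of moderate growth, $a=\mathbb E\nabla\chi$. So the average gradient of a centered nonlinear discriminant is a linear weight vector with controlled noise. The choice $\chi=1$ recovers the known sharp bound $\operatorname{Var}V(z)\le p$; see [11].

### B. The Probability of Misclassification

**Theorem 3** *In the model of Section II, every classifier has probability of misclassification at least*

$$\tfrac12\big(1-\sqrt p\,\Delta\big).$$

*For no $p$ can $\sqrt p$ be replaced by a smaller constant.*

**Proof:** We must show that the total variation distance between $z$ and $z+\mu$ is at most $\sqrt p\,\Delta$. We may assume that $V$ is finite, because convolution with a narrow Gaussian approximates the density in $L^1$ and does not increase $\Delta$.

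Let $u=\mu^T\nabla V$, so that $\mathbb Eu=0$. Integrating the derivative of the density along $\mu$ bounds the distance by $m=\frac12\mathbb E|u|=\mathbb E\max(u,0)$.

Put $\pi=\mathbb P(u>0)$ and $\kappa=\max(\pi,1-\pi)$. Apply Corollary 2 to $\chi=1_{\{u>0\}}-\pi$, for which $b=0$ and $a^T\mu=m$. Using (3),

$$m^2\le\Delta^2a^T\Sigma a\le\Delta^2\big(\mathbb E\chi^2+\mathbb E[\chi^2(h-1)]\big)\le\Delta^2\big(\kappa(1-\kappa)+p\kappa^2\big)\le p\Delta^2 .$$

Optimality follows from (2) as $\Delta\to0$. ∎

Applied to the scalar $w^Tx$, the theorem shows that every linear classifier has error at least $(1-\Delta)/2$. When $p^{-1/2}\ll\Delta\ll1$, all linear classifiers are therefore close to chance, while by (2) a nonlinear one can be nearly perfect. When $\Delta\ll p^{-1/2}$, every classifier is close to chance for every log-concave noise.

## IV. Conclusion

Under log-concave noise, restricting weight vector tuning to linear functions costs a factor whose worst value lies between $p$ and $p+7$. Nonlinear classifiers can work at Mahalanobis distances of order $p^{-1/2}$, but not below that order. These results concern known class distributions. Removing the additive constant, and finding the sample size needed to learn a good nonlinear canceller, remain open.

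## Appendix A: Analysis of the Moment Kernel

In this appendix, $\mathbb E$ refers to a mean-zero probability density $e^{-H}$ on $\mathbb R^d$. The function $H$ is smooth, with $c_0I\preceq D^2H\preceq c_1I$ and $c_0>0$. Repeated indices are summed. The adjoint of $\partial_k$ is $\delta_k=-\partial_k+\partial_kH$, and

$$\partial_l\delta_k=\delta_k\partial_l+\partial_{kl}H. \tag{6}$$

### A. Existence

**Lemma 1** *There is a smooth, bounded, positive definite matrix field $\tau$ such that $\tau^{-1}$ is a Hessian and $\delta_k\tau_{ik}=x_i$.*

**Proof:** We use Caffarelli's contraction theorem [12]. If the source potential has Hessian at most $\alpha I$ and the target potential has Hessian at least $\beta I\succ0$, then the Brenier map is $\sqrt{\alpha/\beta}$-Lipschitz.

Let $\mathcal K$ consist of the $C^{1,1}$ functions $\varphi$ with $\varphi(0)=0$, $\nabla\varphi(0)=0$ and $c_1^{-1}I\preceq D^2\varphi\preceq c_0^{-1}I$. This set is convex and compact in $C^1_{\rm loc}$.

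For $\varphi\in\mathcal K$, let $Y$ have density proportional to $e^{-\varphi}$, and let $\nabla\psi$ be the Brenier map from $Y$ to $e^{-H}$. The contraction theorem, applied to this map and its inverse, gives $c_1^{-1}I\preceq D^2\psi\preceq c_0^{-1}I$. The minimizer $y_0$ of $\psi$ is bounded uniformly in $\varphi$, since $\mathbb E\nabla\psi(Y)=0$. Thus

$$\varphi\mapsto\psi(\cdot+y_0)-\psi(y_0)$$

maps $\mathcal K$ into itself. It is continuous by compactness and the uniqueness of Brenier maps, so it has a fixed point by the Schauder–Tychonoff theorem.

At the fixed point, $\mathbb E\nabla\varphi(Y-y_0)=0=\mathbb E\nabla\varphi(Y)$. Strong convexity forces $y_0=0$, so $\nabla\varphi$ itself transports $Y$ to $e^{-H}$. Hence $\det D^2\varphi$ is a constant multiple of $e^{H(\nabla\varphi)-\varphi}$, which is positive and locally Lipschitz. A strictly convex solution of such an equation is locally $C^{2,\alpha}$ [13], and then smooth by Schauder estimates.

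Set $\tau=D^2\varphi\circ(\nabla\varphi)^{-1}$. Its inverse is the Hessian of the Legendre transform of $\varphi$. For a test function $\zeta$, integration by parts in $Y$ gives $\mathbb E[x_i\zeta]=\mathbb E[\tau_{ik}\partial_k\zeta]$. ∎

Since $\tau^{-1}$ is a Hessian,

$$\tau_{jk}\,\partial_k\tau_{il}\quad\text{is symmetric in }(i,j,l). \tag{7}$$

### B. A Sum-of-Squares Inequality

Define the formally symmetric operator

$$Au=\delta_k(\tau_{kj}\partial_ju)=x^T\nabla u-\operatorname{tr}(\tau D^2u).$$

For $u\in C_c^\infty$, put

$$G=\tau D^2u,\qquad M=G\tau,\qquad R=G^2\tau=M\tau^{-1}M,\qquad W_i=\delta_kM_{ik}.$$

Expanding the last definition gives

$$W_i=\tau_{il}\big(x_j\partial_{lj}u-\tau_{jk}\partial_{ljk}u\big)-\tau_{jk}(\partial_k\tau_{il})\partial_{lj}u .$$

By (7), the last term equals $\tau_{il}(\partial_l\tau_{jk})\partial_{jk}u$. Therefore

$$W=\tau\nabla(A-1)u,\qquad \delta_iW_i=A(A-1)u. \tag{8}$$

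**Lemma 2** *For every $u\in C_c^\infty$,*

$$\mathbb E(\delta_iW_i)^2\ge\mathbb E\big[W^TD^2H\,W+\operatorname{tr}(D^2H\,R)\big].$$

**Proof:** Let $J_{il}=\partial_lW_i$. By (6),

$$\mathbb E(\delta_iW_i)^2=\mathbb E\big[W^TD^2H\,W+\operatorname{tr}(J^2)\big].$$

By (7) and (8), $J\tau$ is symmetric, and so is $G\tau$. Thus $J-G$ is similar to a symmetric matrix, and its square has nonnegative trace. This gives

$$\operatorname{tr}(J^2)\ge2\operatorname{tr}(JG)-\operatorname{tr}(G^2).$$

Now apply (6) to $\partial_l\delta_kM_{ik}=J_{il}$ and to $\partial_l\delta_k\tau_{ik}=I_{il}$. Multiply by $G_{li}$ and $(G^2)_{li}$, respectively, and integrate:

$$\mathbb E\operatorname{tr}(JG)=\mathbb E\big[\operatorname{tr}(D^2H\,R)+\partial_lM_{ik}\,\partial_kG_{li}\big],$$

$$\mathbb E\operatorname{tr}(G^2)=\mathbb E\big[\operatorname{tr}(D^2H\,R)+\partial_l\tau_{ik}\,\partial_k(G^2)_{li}\big].$$

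It remains to show that

$$B=2\,\partial_lM_{ik}\,\partial_kG_{li}-\partial_l\tau_{ik}\,\partial_k(G^2)_{li}\ge0 .$$

This scalar is invariant under linear changes of coordinates, with $\tau$ transforming as an inverse Hessian. At a given point we may therefore take $\tau=I$ and $D^2u=\operatorname{diag}(q_1,\dots,q_d)$. There, $S=\partial_l\tau_{ik}$ and $T=\partial_{ikl}u$ are both symmetric in $(i,k,l)$. For each triple of indices,

$$\partial_lM_{ik}=T+S(q_i+q_k),\qquad \partial_kG_{li}=T+Sq_i,\qquad \partial_k(G^2)_{li}=(q_l+q_i)(T+Sq_i).$$

Using the symmetry in $(k,l)$ and then in $(i,k)$,

$$\begin{aligned}B&=\sum_{i,k,l}(T+Sq_i)\big(2T+S(q_i+2q_k-q_l)\big)\\&=\sum_{i,k,l}(T+Sq_i)\big(2T+S(q_i+q_k)\big)=\frac12\sum_{i,k,l}\big(2T+S(q_i+q_k)\big)^2\ge0 .\qquad∎\end{aligned}$$

### C. Density of the Range

**Lemma 3** *Every $L^2$ function orthogonal to the affine functions is an $L^2$ limit of functions $A(A-1)u$ with $u\in C_c^\infty$.*

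**Proof:** Let $F\in L^2$ be orthogonal to every $A(A-1)u$. It suffices to show that $F$ is affine. By elliptic regularity $F$ is smooth, and $F_1=AF$ satisfies $AF_1=F_1$.

Write $|v|_\tau^2=v^T\tau v$. For $\psi\in C_c^\infty$ and smooth $f$,

$$\mathbb E|\nabla(\psi f)|_\tau^2=\mathbb E[\psi^2fAf]+\mathbb E[f^2|\nabla\psi|_\tau^2]. \tag{9}$$

Let $\zeta(x)=\zeta_0(x/r)$ with $r\ge1$, where $\zeta_0\in C_c^\infty$ takes values in $[0,1]$ and equals one on the unit ball. Because $\tau$ is bounded,

$$|\nabla\zeta|_\tau\le C/r,\qquad |A\zeta|\le C,\qquad |A(\zeta^4)|\le C\zeta^2,$$

where $C$ denotes constants independent of $r$. Identity (9) with $\psi=\zeta^3$ gives $\|\zeta^3|\nabla F_1|_\tau\|\le C\|\zeta^2F_1\|$. By the product rule,

$$\|\zeta^2F_1\|^2=\mathbb E[F\,A(\zeta^4F_1)]\le C\|F\|\,\|\zeta^2F_1\| .$$

Letting $r\to\infty$ shows that $F_1$ and $|\nabla F_1|_\tau$ lie in $L^2$.

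Next, $F-F_1\in L^2$ and $A(F-F_1)=0$. Identity (9) with $\psi=\zeta$ and $r\to\infty$ shows that $F-F_1$ is constant.

Finally, take $u=\zeta F_1$. Then $(A-1)u=F_1A\zeta-2\nabla\zeta^T\tau\nabla F_1$ tends to zero in $L^2$, while $Au$ stays bounded in $L^2$. By (8),

$$\mathbb E\operatorname{tr}\big((\tau D^2u)^2\big)=\mathbb E[u\,\delta_i\delta_kM_{ik}]=\mathbb E[Au\,(A-1)u]\to0 .$$

The integrand on the left is nonnegative, and $u=F_1$ on the ball of radius $r$. Hence $D^2F_1=0$, and $F$ is affine. ∎

## Appendix B: Derivation of the Reverse Cramér–Rao Inequality

The vector $x=(z,s)$ has density $e^{-s}$ on the epigraph $\{s\ge V(z)\}$. Suppose first that $V=\max_i\ell_i$ for finitely many distinct affine functions. Assume that each probability $\pi_i=\mathbb P(V=\ell_i)$ is positive, discarding the other functions. Almost everywhere on $\{V=\ell_i\}$, the quantities $n$ and $h$ take constant values $n_i$ and $h_i$. Sums over $i$ are written explicitly below.

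### A. Smoothed Walls

Choose a smooth function $K$ that vanishes on $(-\infty,0]$, with $K''$ bounded, nondecreasing and positive on $(0,\infty)$. Then $K$ grows quadratically, and $(K')^2\le2KK''$. For $\lambda\ge1$, let $U_i$, $U_i'$ and $U_i''$ denote $\lambda K$, $\lambda K'$ and $\lambda K''$ evaluated at $\ell_i(z)-s$.

Let $\mathbb E_\lambda$ refer to the probability density $e^{-H}$ on $\mathbb R^{p+1}$ with

$$H(x)=s+|x|^2/\lambda+\sum_iU_i+\text{const}.$$

Let $m_\lambda$ and $\Gamma_\lambda$ be its mean and covariance. Appendix A applies after translation by $m_\lambda$.

Fix $v\in\mathbb R^{p+1}$ and $u\in C_c^\infty$. Integration by parts gives

$$\mathbb E_\lambda(v^T\nabla H)^2=\mathbb E_\lambda[v^TD^2H\,v],\qquad \mathbb E_\lambda[(v^T\nabla H)\,\delta_kW_k]=\mathbb E_\lambda[v^TD^2H\,W].$$

Combining these identities with Lemma 2 and $D^2H\succeq\sum_iU_i''n_in_i^T$ yields

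$$\mathbb E_\lambda(v^T\nabla H-\delta_kW_k)^2\ge\sum_i\mathcal E_i,\qquad \mathcal E_i=\mathbb E_\lambda\Big[U_i''\big((n_i^T(v-W))^2+n_i^TRn_i\big)\Big]. \tag{10}$$

The definition of $W$ and Lemma 1 give, respectively,

$$(n_i^Tv)\,\mathbb E_\lambda U_i'=\mathbb E_\lambda[U_i'\,n_i^T(v-W)]+\mathbb E_\lambda[U_i''\,n_i^TMn_i],$$

$$\mathbb E_\lambda[U_i''\,n_i^T\tau n_i]=\mathbb E_\lambda[U_i'\,n_i^T(x-m_\lambda)].$$

The second integration by parts is valid because $\tau$ is bounded and the density has Gaussian tails. We also have $(U_i')^2\le2U_iU_i''$ and $(n_i^TMn_i)^2\le(n_i^T\tau n_i)(n_i^TRn_i)$. The Cauchy–Schwarz inequality therefore gives

$$(n_i^Tv)^2(\mathbb E_\lambda U_i')^2\le\mathcal E_i\;\mathbb E_\lambda\big[2U_i+U_i'\,n_i^T(x-m_\lambda)\big]. \tag{11}$$

The function $v^T\nabla H-v^T\Gamma_\lambda^{-1}(x-m_\lambda)$ is orthogonal to the affine functions, since $\mathbb E_\lambda\nabla H=0$ and $\mathbb E_\lambda[\nabla H\,x^T]=I$. By (8) and Lemma 3, it can be approximated in $L^2$ by functions $\delta_kW_k$. Along such an approximation, the left side of (10) tends to $v^T\Gamma_\lambda^{-1}v$. With (11), this proves

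$$\sum_i\frac{(n_i^Tv)^2(\mathbb E_\lambda U_i')^2}{\mathbb E_\lambda[2U_i+U_i'\,n_i^T(x-m_\lambda)]}\le v^T\Gamma_\lambda^{-1}v. \tag{12}$$

### B. Piecewise Affine Potentials

Let $\lambda\to\infty$. The function $e^{-s-K(V(z)-s)/2}$ has finite moments of all orders. Dominated convergence shows that the normalizing constant of $e^{-H}$ tends to one, and that

$$m_\lambda\to(0,\,1+\mathbb EV),\qquad \Gamma_\lambda\to\Gamma,\qquad \mathbb E_\lambda U_i\to0 .$$

For an affine function $f$, we claim that

$$\mathbb E_\lambda[U_i'f]\to\mathbb E\big[f(z,V(z))\,1_{\{V=\ell_i\}}\big]. \tag{13}$$

To see this, substitute $t=\ell_i(z)-s$. The factor $\lambda K'(t)e^{-\lambda K(t)}$ is a probability density on $(0,\infty)$. It concentrates at zero, and its tail probability is at most $e^{-K(t)}$. Up to normalization, the remaining factor is

$$f(x)\exp\Big(-\ell_i(z)+t-|x|^2/\lambda-\sum_{j\ne i}U_j\Big).$$

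Since $\sum_{j\ne i}U_j\ge K(V-\ell_i)$, this is bounded in absolute value by $C(1+|z|)e^{-V(z)+2t}$. As $t\to0$ and $\lambda\to\infty$, it tends to zero where $\ell_i<V$. It tends to $f(z,V(z))e^{-V(z)}$ where $\ell_i$ is the unique maximizer. This proves (13).

In particular, $\mathbb E_\lambda U_i'\to\pi_i$ and $\mathbb E_\lambda[U_i'\,n_i^T(x-m_\lambda)]\to\pi_ih_i$. Inequality (12) becomes

$$\sum_i\pi_i\frac{(n_i^Tv)^2}{h_i}\le v^T\Gamma^{-1}v,$$

which is (4).

### C. General Potentials

Let $V_j$ be the maximum of supporting affine functions of $V$ at the first $j$ points of a dense sequence. Then $V_j\uparrow V$ locally uniformly, and $\nabla V_j\to\nabla V$ almost everywhere. For large $j$, the $V_j$ share a lower bound $c|z|-C$ with $c>0$.

By dominated convergence, the normalizing constants, means, expected potentials and matrices $\Gamma$ associated with $V_j$ converge to those of $V$. Apply (4) to the normalized and centered $V_j$, and use Fatou's lemma in each direction $v$. ∎

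## Appendix C: Derivation of the Noise Bound

### A. Preliminaries

We may assume that $V$ is smooth, with Hessian bounded above and below by positive multiples of $I$. To arrange this, convolve the density with $\mathcal N(0,\epsilon I)$, multiply by $e^{-\epsilon|z|^2}$, normalize and center. As $\epsilon\to0$, these laws converge weakly and with their second moments. Under such convergence $\nu_{\rm lin}$ is continuous. The quantity $\nu_{\rm opt}$ is upper semicontinuous, being an infimum over bounded continuous $g$. The bound therefore passes to the limit.

We use one known fact [11]. For a log-concave density $e^{-V}$ on $\mathbb R^j$, the function $\beta\mapsto\beta^j\int e^{-\beta V}$ is log-concave on $(0,\infty)$. Comparing its values at $1$, $1-\theta$ and $1-2\theta$ gives

$$\frac{\mathbb Ee^{2\theta V}}{(\mathbb Ee^{\theta V})^2}\le\Big(1+\frac{\theta^2}{1-2\theta}\Big)^j,\qquad 0<\theta<\tfrac12 . \tag{14}$$

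Write $z=t\mu+y$, with $t=N_1$ and $y=P_\mu z$. Define

$$\sigma^2(y)=\operatorname{Var}(t\mid y),\qquad r_\theta(y)=\frac{\mathbb E[te^{\theta V}\mid y]}{\mathbb E[e^{\theta V}\mid y]},$$

so that $\mathbb E\sigma^2=\nu_{\rm opt}$. The conditional Cauchy–Schwarz inequality and (14) with $j=1$ give

$$|r_\theta-r_0|\le\frac{\theta\,\sigma}{\sqrt{1-2\theta}} . \tag{15}$$

Each $r_\theta$ is smooth and Lipschitz. Indeed, its gradient is $-(1-\theta)$ times the covariance of $t$ and $\nabla_yV$ under the tilted conditional law. This covariance is bounded by the Hessian bounds and the Poincaré inequality. The integrations by parts below are therefore justified.

### B. The Test Function

Set

$$\eta=\frac1{p+4},\qquad \varepsilon=\frac{\eta}{\sqrt{1-2\eta}}=\frac1{\sqrt{(p+2)(p+4)}},\qquad \tilde V=V-\mathbb EV .$$

We apply Corollary 2 to

$$\chi=\xi\omega,\qquad \xi=t-r_\eta(y),\qquad \omega=e^{\eta\tilde V/2}.$$

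The weight $\omega$ serves to absorb the term $\tilde V$ in $h$. By Jensen's inequality, $\mathbb E\omega\ge1$.

*1) The term $\mathbb E[\chi^2h]$.* The function $\omega^2e^{-V}$ is proportional to $e^{-(1-\eta)V}$. Under this weight, $\xi$ is orthogonal to functions of $y$, and $z^T\nabla\xi-\xi$ is such a function. Integration by parts gives

$$(1-\eta)\,\mathbb E[\xi^2\omega^2z^T\nabla V]=\mathbb E\big[\omega^2(p\xi^2+2\xi\,z^T\nabla\xi)\big]=(p+2)\,\mathbb E[\xi^2\omega^2].$$

Since $1+(p+2)/(1-\eta)\le1/\eta$, and $e^q(1-q)\le1$ for all real $q$,

$$\mathbb E[\chi^2h]\le\frac1\eta\,\mathbb E\big[\xi^2e^{\eta\tilde V}(1-\eta\tilde V)\big]\le\frac{\mathbb E\xi^2}\eta .$$

By (15), $\mathbb E\xi^2=\nu_{\rm opt}+\mathbb E(r_\eta-r_0)^2\le(1+\varepsilon^2)\nu_{\rm opt}$. Hence

$$\mathbb E[\chi^2h]\le\frac{(p+3)^2}{p+2}\,\nu_{\rm opt}. \tag{16}$$

*2) The vector $a$.* Since $\mu^T\nabla\xi=1$, integration by parts along $\mu$ gives

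$$a^T\mu=\mathbb E[\xi\omega\,\mu^T\nabla V]=\frac{\mathbb E\omega}{1-\eta/2}. \tag{17}$$

*3) The scalar $b$.* Conditioning on $y$ gives $b=\mathbb E[(r_{\eta/2}-r_\eta)\omega]$. By (15), $|r_{\eta/2}-r_\eta|\le\frac32\varepsilon\sigma$. By (14) with $j=p$ and $\theta=\eta/2$,

$$\frac{\mathbb E\omega^2}{(\mathbb E\omega)^2}\le\Big(1+\frac1{4(p+3)(p+4)}\Big)^p\le e^{1/28}.$$

Since $\frac32e^{1/56}<1.6$, the Cauchy–Schwarz inequality gives

$$|b|\le1.6\,\varepsilon\sqrt{\nu_{\rm opt}}\;\mathbb E\omega . \tag{18}$$

### C. Combining the Terms

The definition of $\nu_{\rm lin}$, inequality (5), and $\operatorname{Var}V\le p$ give

$$(a^T\mu)\sqrt{\nu_{\rm lin}}\le\|a^Tz\|\le\sqrt{\mathbb E[\chi^2h]}+|b|\sqrt p .$$

Insert (16)–(18), and use $\mathbb E\omega\ge1$ and $\varepsilon\sqrt p\le\sqrt{p+2}/(p+4)$. This yields

$$\frac{\nu_{\rm lin}}{\nu_{\rm opt}}\le\Big(1-\frac\eta2\Big)^2\left(\frac{p+3}{\sqrt{p+2}}+1.6\,\frac{\sqrt{p+2}}{p+4}\right)^2 .$$

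The second factor is at most $p+4+\frac1{p+2}+3.2<p+7.6$. The first is at most $1-0.95\eta$, because $\eta\le\frac15$. Their product is less than $p+7.6-0.95<p+7$. ∎

## References

[1] L. B. Niyazi, A. Kammoun, H. Dahrouj, M.-S. Alouini, and T. Y. Al-Naffouri, "Weight vector tuning and asymptotic analysis of binary linear classifiers," arXiv:2110.00567, 2021.

[2] E. J. G. Pitman, "The estimation of the location and scale parameters of a continuous population of any given form," *Biometrika*, vol. 30, 1939.

[3] A. M. Kagan, Yu. V. Linnik, and C. R. Rao, *Characterization Problems in Mathematical Statistics*. Wiley, 1973.

[4] I. A. Ibragimov and R. Z. Has'minskii, *Statistical Estimation: Asymptotic Theory*. Springer, 1981.

[5] S. Foucart and G. Paouris, "Near-optimal estimation of linear functionals with log-concave observation errors," arXiv:2301.07228, 2023.

[6] R. Kannan, L. Lovász, and M. Simonovits, "Isoperimetric problems for convex bodies and a localization lemma," *Discrete Comput. Geom.*, vol. 13, 1995.

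[7] E. Lutwak, D. Yang, and G. Zhang, "The Cramer–Rao inequality for star bodies," *Duke Math. J.*, vol. 112, 2002.

[8] D. Cordero-Erausquin and B. Klartag, "Moment measures," *J. Funct. Anal.*, vol. 268, 2015.

[9] M. Fathi, "Stein kernels and moment maps," *Ann. Probab.*, vol. 47, 2019.

[10] OpenAI, preprint on the logarithmic Brunn–Minkowski conjecture, 2026. Cited from memory and for attribution only.

[11] M. Fradelizi, M. Madiman, and L. Wang, "Optimal concentration of information content for log-concave densities," in *High Dimensional Probability VII*. Birkhäuser, 2016.

[12] L. A. Caffarelli, "Monotonicity properties of optimal transportation and the FKG and related inequalities," *Comm. Math. Phys.*, vol. 214, 2000.

[13] L. A. Caffarelli, "Interior $W^{2,p}$ estimates for solutions of the Monge–Ampère equation," *Ann. of Math.*, vol. 131, 1990.
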